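# Any Training Loop by One Call to Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning alternates between changing a reward and optimizing it, and in general no fixed Markov reward can replace this loop. We show that a fixed reward with a very small memory can. For every learning algorithm, we construct a stationary binary reward whose near-optimal policies all reproduce the state-action distribution that the algorithm would have learned. The construction has no access to the dynamics and assumes only that the agent can return to a known state. The reward remembers a constant number of time steps and $O(\log n)$ further bits, where $n$ bounds the running time of the algorithm. For algorithms that use rollouts only through averages, the construction is efficient regardless of the number of states. It follows that a Lipschitz goal on episodic MDPs reduces efficiently to one reinforcement learning call exactly when it has an efficient planner. Logarithmic memory is necessary, and rewards with deterministic memory can need exponentially more.

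## 1 Introduction

Most general methods for imitation learning (IL) are training loops. They fit a reward that separates the agent from the expert, improve the agent by reinforcement learning (RL), and repeat (Abbeel & Ng, 2004; Ho & Ermon, 2016). The reward keeps moving, so there is no single RL problem whose solution is the desired policy.

Ciosek (2022) proved that the loop can be removed for deterministic experts in finite MDPs. It suffices to reward the demonstrated state-action pairs and call an RL solver once. That paper also observes that the approach cannot extend to stochastic experts, because every Markov reward has a deterministic optimal policy. Zahavy et al. (2021) identify the same obstacle for convex objectives.

The obstacle disappears if the reward has a memory that the agent observes. The natural constructions put the variables of the loop into this memory, such as visit counts, Lagrange multipliers or network weights. The resulting state space is exponentially large in the number of variables. We ask how much of a training loop the reward really has to remember.

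**Contributions** We show that it has to remember almost none of it. In Sections 3 and 4, we turn any learning algorithm into one fixed binary reward with logarithmic memory. The algorithm may train neural networks on a non-convex objective, and it need not converge. Every policy that earns nearly all of the available reward behaves like the output of the algorithm. The accuracy required of the solver does not depend on the size of the problem. As consequences, we imitate stochastic experts from partial observations with one RL call, and we characterize the goals that admit an efficient single-call reduction. In Section 6, we prove that logarithmic memory and random memory updates are both necessary.

## 2 Preliminaries

**Markov Decision Process** An environment has finite state and action sets $S$ and $A$, a transition kernel $T$ and an initial state. Policies may be randomized and history-dependent unless we call them stationary. We fix a *home state* $s_\star$ and a horizon $H$. A *rollout* is a sequence of $H$ consecutive state-action pairs starting at $s_\star$. We write $\rho^\pi_H$ for the distribution of a uniformly chosen pair from a rollout of $\pi$.

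**Total Variation** We use the identity $\|\rho-\rho'\|_{\rm TV}=\max_R\,(\mathbb E_\rho[R]-\mathbb E_{\rho'}[R])$, where $R$ ranges over functions into $[0,1]$. A total variation bound therefore covers all bounded extrinsic rewards at once.

**Reward Machines** A reward machine has a finite memory set $M$ with a fixed initial element, and a finite set of messages. At each step the agent sees the state $s$ and the memory $m$. It chooses an action $a$ and a message $w$, and receives $R_{\rm int}(s,m,a,w)$. The environment draws $s'\sim T(\cdot|s,a)$. The machine then draws its next memory from a fixed distribution that depends on $(s,m,a,w,s')$. It is *deterministic* if this update is.

The result is an ordinary, fully observed MDP on $S\times M$ with a stationary reward, which we call the *product*. For a policy $\pi_I$ in the product, $V^I_t$ is the expected average reward over the first $t$ steps, and $\rho^I_t$ is the average distribution of $(s,a)$ over those steps. For stationary policies these have limits $V^I$ and $\rho^I$. Some deterministic stationary policy has a value $V^*$ that is at least $\limsup_t V_t^I$ for every policy (Puterman, 1994, Chapter 9). A stationary policy is *$\epsilon$-optimal* if $V^I\ge V^*-\epsilon$.

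**Controllers** We represent a policy for one rollout by a Boolean circuit $(h,c,s,u)\mapsto(a,c')$, called a *controller*. Here $h$ is the step number and $u$ is a string of fresh random bits. The register $c$ starts at zero and is replaced by $c'$ after each step. The tuple $(h,c,s,u,a,c')$ is the *record* of the step, and $b$ denotes its length in bits. The weights of a neural policy belong to the circuit and do not count towards $b$. The *outcome* of a rollout is the first bit of its final register.

**Learners** A *learner* is any randomized algorithm that runs rollouts with policies of its choice and then outputs a controller. Demonstrations, if there are any, are part of its description. Its *size* is the larger of its description length and its worst-case running time.

An *averaging learner* uses the environment only through expectations, as in the statistical query model (Kearns, 1998). It consists of an integer $Q$ and circuits $C_1,\dots,C_{k+1}$ with $k\ge1$. The circuit $C_j$ takes the earlier answers $y_{<j}$ as an extra input, so that $C_j(y_{<j})$ is a controller. Let $p_j(y_{<j})$ be the probability that its outcome is one. A *run* is a sequence $y\in\{0,\frac1Q,\dots,1\}^k$ with

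$$|y_j-p_j(y_{<j})|\le 1/Q\quad\text{for all }j.$$

The output of the run is the controller $C_{k+1}(y)$. The size of the learner is the larger of $Q$ and the total number of nodes in its circuits.

An example is the large-batch form of adversarial IL with plain policy gradients, clipped and computed in finite precision. Each gradient coordinate is the mean of a bounded quantity that can be accumulated in a few numbers along a rollout. Random rounding turns this quantity into an outcome bit. The circuit $C_j$ recomputes the current weights from $y_{<j}$.

## 3 Any Training Loop by One Call to Reinforcement Learning

**Algorithm** The machine in Algorithm 1 does not know which policy the learner would output, and it has no room to store that policy. It lets the agent act freely and occasionally audits one past action. In an audit, the agent must prove that the trained policy would have chosen this action. A failed audit suspends the reward for a long time. Section 4 defines the components and the parameters $q$ and $\lambda$.

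> **Algorithm 1** Replacing a learner by one RL call
>
> **Require:** an averaging learner
>
> 1. Draw rounding offsets $\theta_1,\dots,\theta_k$.
> 2. Build a reward machine that repeats the following steps.
>    - Wait for the home state (reward 0).
>    - Let the agent perform a rollout, and retain one random record (reward 1 per step).
>    - With probability $q$, audit that record (reward 0).
>    - If the audit rejects, enter a suspension that ends with probability $\lambda$ per step (reward 0).
> 3. Call an RL solver on the product.

**Guarantee on the Learned Policy** We make one assumption about the environment.

**Assumption 1.** *Some policy reaches $s_\star$ from every state in at most $B$ steps in expectation, where $B$ is known.*

This holds in episodic environments and in environments of diameter at most $B$. As we show below, it also follows from the existence of an expert that mixes. Our main result has two forms. The first does not depend on the number of states.

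**Proposition 1.** *Consider an averaging learner of size at most $n$ with $b$-bit records. Let $\eta,\delta\in(0,1)$ and $n\ge\max\{2,H,B,1/\eta,1/\delta\}$. A randomized procedure with no access to $T$ builds, in time ${\rm poly}(n)$, a program for a reward machine with rewards in $\{0,1\}$. Its resources are given by any chosen row of the following table.*

| Row | Memory (bits) | Message (bits) | Time scale $t_0$ |
|---|---|---|---|
| A | $O(b+\log n)$ | $O(b)$ | $2^{{\rm poly}(n)}$ |
| B | $O(b+\log^2 n)$ | $O(b+\log^2 n)$ | ${\rm poly}(n)$ |
| C | $O(b+\log n)$ | ${\rm poly}(n)$ | ${\rm poly}(n)$ |

*For every environment satisfying Assumption 1, with probability at least $1-\delta$, the learner has a run with output $\pi$ for which the following holds at all $t\ge1$. Some policy in the product achieves*

$$V^I_t\ \ge\ 1-\frac{B+2}{H}-\frac{t_0}{t},\tag{1}$$

*and every policy in the product satisfies*

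$$\|\rho^I_t-\rho^\pi_H\|_{\rm TV}\ \le\ 1-V^I_t+\eta+\frac{t_0}{t}.\tag{2}$$

*In particular, every $\epsilon$-optimal policy satisfies*

$$\|\rho^I-\rho^\pi_H\|_{\rm TV}\ \le\ \epsilon+\eta+\frac{B+2}{H}.\tag{3}$$

The term $(B+2)/H$ accounts for the time between paid rollouts. In an episodic environment, it can be made small by letting one rollout span several episodes. In rows B and C, equations 1 and 2 show that a solver with a polynomial horizon suffices.

The second form covers all learners, including those that keep individual samples in a replay buffer.

**Proposition 2.** *Consider any learner of size at most $n$ whose output has $b$-bit records, where $n$ is as in Proposition 1 and also $n\ge|S||A|$. A machine with the same resources can be built in time ${\rm poly}(n)$ without access to $T$. In every environment satisfying Assumption 1, the construction can be coupled with a real execution of the learner so that, with probability at least $1-\delta$, equations 1–3 hold for the controller $\pi$ that this execution outputs.*

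Since $\log_2(|S||A|)\le b$, the extra condition on $n$ does not change the order of the memory in rows A and C. Storing the learner itself could take $n$ bits.

**Stochastic Experts** We now return to the setting of Ciosek (2022), but allow the expert to be stochastic and only partly observed. Let a stationary expert induce an irreducible aperiodic chain with mixing time at most a known integer $\tau\ge1$. Let $\rho^E$ be its stationary state-action distribution. We are given the first state of a stationary trajectory of length $N$, and the values $\psi(s_t,a_t)$ of a known function $\psi$ along it. For example, $\psi$ may hide the action. Write $\psi\rho$ for the image of $\rho$ under $\psi$, and $\mathcal O$ for the support of $\psi\rho^E$.

**Corollary 1.** *From these data, one can build in polynomial time a machine with ${\rm poly}(|S|,|A|,\tau,N,1/\eta)$ memory states and messages such that*

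$$\mathbb E\Big[\sup_{\epsilon\text{-optimal }\pi_I}\|\psi\rho^I-\psi\rho^E\|_{\rm TV}\Big]\le\sqrt{\frac{5|\mathcal O|\tau}{N}}+\eta+\epsilon .$$

**Which Goals Are Rewards** Call an environment *episodic* if it starts at $s_\star$ and cycles through $L$ known layers of states, the first of which is $\{s_\star\}$. A *family of goals* is a set of descriptions $\phi$. Each description lists the layers and actions, and determines a function $F_\phi$ of the state-action distribution that is 1-Lipschitz in total variation. We do not assume concavity. Let $F^*_\phi(T)$ be the largest value of $F_\phi$ achieved by a stationary policy under $T$.

**Proposition 3.** *For every family of goals, the following statements are equivalent. In both, $T$ ranges over episodic kernels with rational entries, and the algorithm is randomized and runs in time polynomial in its input length, $1/\eta$ and $1/\delta$.*

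1. *Given $\phi$ and $T$, an algorithm finds a stationary policy of value at least $F^*_\phi(T)-\eta$ with probability at least $1-\delta$.*
2. *Given only $\phi$, an algorithm writes out the full table of a reward machine. For each $T$, with probability at least $1-\delta$, all optimal stationary policies of the product satisfy $F_\phi(\rho^I)\ge F^*_\phi(T)-\eta$.*

Thus the only obstacle to expressing such a goal by a small, efficiently constructed reward is the computational hardness of the goal itself. Corollary 1 and Proposition 3 are proved in Appendix A.

## 4 Proof

**Structure of the Argument** The machine cannot store the answers $y$, so it must measure them again whenever it needs them. There are two difficulties. Repeated measurements have to agree exactly, and every measurement is carried out by the agent that is being checked. Section 4.1 deals with both, and Section 4.2 builds the audit. Sections 4.3 and 4.4 prove equations 1 and 2. Section 4.5 completes the proofs of Propositions 1 and 2.

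### 4.1 Measuring Through an Untrusted Agent

Let $J=\lceil k/\delta\rceil$ and $\Delta=1/(2JQ)$. Draw the offsets $\theta_j$ independently and uniformly from $\{0,\frac1J,\dots,\frac{J-1}J\}$. They are constants in the program of the machine. Define

$${\rm round}_j(x)=\lfloor Qx+\theta_j\rfloor/Q,\qquad p_j=p_j(y_{<j}),\qquad y_j={\rm round}_j(p_j).$$

From now on $y$ denotes this sequence, and $\pi=C_{k+1}(y)$.

**Lemma 1.** *The sequence $y$ is a run. With probability at least $1-\delta$, we have ${\rm round}_j(x)=y_j$ for all $j$ and all $x$ with $|x-p_j|<\Delta$.*

*Proof.* Rounding maps $[0,1]$ into $\{0,\frac1Q,\dots,1\}$ and moves each number by less than $1/Q$. The number $p_j$ depends only on $T$ and the earlier offsets. Given these, at most one value of $\theta_j$ puts $Qp_j+\theta_j$ at distance less than $1/(2J)$ from an integer. For every other value, the claim holds at index $j$. The total failure probability is at most $k/J\le\delta$. ∎

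We fix offsets with this property. A record $(h,c,s,u,a,c')$ of *level $j$* is *true* if $C_j(y_{<j})$ maps $(h,c,s,u)$ to $(a,c')$. Otherwise it is *false*.

In a *monitored rollout*, the machine waits for $s_\star$ and sets $c=0$. At step $h$, its memory contains $h$, $c$ and a fresh $u$. The agent chooses $a$ and sends $c'$ as its message, and $c'$ becomes the new register. With probability $1/h$, the machine overwrites its retained record with the record of this step. The paid rollouts of Algorithm 1 are monitored rollouts of level $k+1$.

**Lemma 2.** *Fix any policy and any history up to the start of a monitored rollout of level $j$, before the first $u$ is drawn. Let $\zeta$ be the conditional probability that the finally retained record is false. Then the law of the $H$ records is within $H\zeta$ in total variation of their law under $C_j(y_{<j})$.*

*Proof.* Couple the agent with the controller by using the same random bits and the same transitions for as long as the two agree. Their records coincide unless the agent produces a false one. Suppose that the first false record occurs at step $h$. This event is decided before the overwriting coins of steps $h,\dots,H$ are tossed. That record is therefore retained at the end with probability

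$$\frac1h\prod_{i=h+1}^H\Big(1-\frac1i\Big)=\frac1H.$$

Hence the coupling fails with probability at most $H\zeta$. ∎

A *measurement* of level $j\le k$ consists of $K$ monitored rollouts of that level, possibly with other steps in between. It returns ${\rm round}_j$ of their mean outcome. We call it *misleading* if it is completed, all $K$ retained records are true, and the returned value differs from $y_j$.

**Lemma 3.** *For any policy and any preceding history, a measurement is misleading with probability at most $\beta=2\exp(-K\Delta^2/(8H))$.*

*Proof.* Let $X_i$ be the outcome of rollout $i$, and let $Z_i$ indicate that its retained record is false. For $\alpha=\pm\Delta/(4H)$, put

$$Y_i=(1-Z_i)\,e^{\alpha(X_i-p_j)},$$

with $Y_i=0$ if the rollout never starts.

The exponential factor takes two values. Both are at least $e^{-|\alpha|}$, and they differ by at most $|\alpha|e^{|\alpha|}$. Under the controller, its mean is at most $e^{\alpha^2/8}$ by Hoeffding's lemma. Lemma 2 therefore gives

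$$\mathbb E[Y_i\mid\text{past}]\le e^{\alpha^2/8}+H\zeta|\alpha|e^{|\alpha|}-\zeta e^{-|\alpha|}\le e^{\alpha^2/8},$$

where we used $H|\alpha|e^{2|\alpha|}\le\frac14e^{1/2}<1$. It follows that $\mathbb E\prod_iY_i\le e^{K\alpha^2/8}$.

By Lemma 1, the mean outcome of a misleading measurement differs from $p_j$ by at least $\Delta$. For one of the two signs of $\alpha$, we then have $\prod_iY_i\ge e^{K|\alpha|\Delta}$. By Markov's inequality, each sign contributes probability at most $e^{K\alpha^2/8-K|\alpha|\Delta}\le e^{-K|\alpha|\Delta/2}=\beta/2$. ∎

### 4.2 A Small Memory Can Audit the Whole Run

An agent may stall an audit forever by avoiding the home state. Such an audit counts as not accepted.

**Lemma 4.** *For each row of the table, there is an audit for records of level $k+1$ that meets the memory and message bounds and has the following properties.*

1. *Whatever the agent does, a false record is accepted with probability at most $1-\sigma$.*
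2. *There is an honest strategy under which the audit of a true record lasts at most $D={\rm poly}(n)$ steps in expectation, and rejects with probability at most $\eta\sigma/H^2$.*

*Here $\sigma=2^{-{\rm poly}(n)}$ in row A, and $\sigma=1/2$ in rows B and C.*

*Proof.* For each level $j$, form a *checker* circuit that takes $y_{<j}$ and a record, and outputs one exactly when the record is true. Each checker has at most $G={\rm poly}(n)$ nodes, and its gates have two inputs. We treat row A here, and rows B and C in Appendix A.

The machine holds a level $j$, a record, and a claim that some node of the checker has the value $e$. The first claim is that the output is one. There are three cases.

- **The node is a gate.** The agent announces the values of its two inputs. The machine rejects if they do not produce $e$. Otherwise it continues with one of the two new claims, chosen uniformly.
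- **The node is a bit of the record.** The machine accepts if that bit equals $e$, and rejects otherwise.
- **The node is a bit of $y_i$ for some $i<j$.** The machine discards the record and performs a measurement of level $i$. It keeps one of the $K$ retained records, overwriting its choice with the $l$th record with probability $1/l$. It rejects if the returned value contradicts the claim. Otherwise it audits the kept record at level $i$.

This needs at most three records and a constant number of counters of polynomial range. Each message is a register or a pair of bits.

We show by induction that a false record of level $j$ fails to be accepted with probability at least $\sigma_j=(2^{G+1}K)^{-j}$. A false claim about a gate forces a rejection or a false claim about one of its inputs. So, with probability at least $2^{-G}$, the machine rejects or reaches a false claim about an input of the checker. If that input is a bit of the record, it rejects. This settles the case $j=1$.

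Suppose instead that the input is a bit of $y_i$. We will choose $K$ so that $\beta\le1/2$. By Lemma 3, one of the following two events then occurs with probability at least $1/2$.

- No retained record is false, and the measurement either never ends or returns $y_i$. In this case the audit does not accept.
- Some retained record is false.

In the second event, the overwriting coins select the first false record with probability $1/K$, by the calculation in Lemma 2. Here we regard the coins as drawn in advance and revealed when used. If they select it, the audit stalls, rejects, or continues with a false record of level $i<j$. The probability of not accepting is therefore at least $2^{-G}\sigma_{j-1}/(2K)=\sigma_j$. We set $\sigma=\sigma_{k+1}$.

The honest agent announces true values, follows the appropriate controller in each rollout, and returns home using Assumption 1. Its audit contains at most $k$ measurements and $k+1$ passes through a checker. The expected length is thus $O(k(G+K(B+H)))$. It is rejected only after a misleading measurement, which has probability at most $k\beta$. We choose $K$ so that

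$$k\beta\le\frac{\eta\sigma}{2H^2}.\tag{4}$$

This also gives $\beta\le1/2$. A polynomial $K$ suffices, because $\log(2/\beta)=K/{\rm poly}(n)$, whereas $\log(1/\sigma)\le(k+1)(G+1+\log K)$. ∎

The remaining parameters are

$$q=\frac1D,\qquad\lambda=\frac{\eta q\sigma}{H^2},\qquad t_0=2B+3+H+\frac{H^2}{q\sigma}.$$

A suspension uses only a flag and a coin of bias $\lambda$, so its length costs no memory.

### 4.3 High Intrinsic Reward Is Attainable

**Lemma 5.** *Some policy satisfies equation 1.*

*Proof.* Follow $\pi$ in paid rollouts, behave honestly in audits, and return home whenever the machine is waiting. By Lemma 4, the expected number of steps between consecutive paid rollouts is at most

$$qD+q\cdot\frac{\eta\sigma}{H^2}\cdot\frac1\lambda+B=B+2.$$

The expected wait before the first paid rollout is at most $B+1$. At most $t/H+1$ paid rollouts begin in the first $t$ steps. Hence at most $(B+2)t/H+2B+3$ of these steps are unpaid in expectation. ∎

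### 4.4 High Intrinsic Reward Forces the Learned Behavior

The next argument applies to all policies. Suspensions are so long that no agent has time for many rollouts in which it deviates.

**Lemma 6.** *Every policy satisfies equation 2.*

*Proof.* Let $I_i$ indicate that the $i$th paid rollout begins within the first $t$ steps. Let $Z_i$ indicate that its retained record is false. A false record is audited and not accepted with conditional probability at least $q\sigma$. After such an audit, no further paid rollout can begin until a suspension has ended.

Consider the paid rollouts that begin within $t$ steps. The number of them that lead to an unaccepted audit is at most one plus the number of suspensions that end within $t$ steps. The latter has expectation at most $\lambda t$. Therefore

$$\sum_i\mathbb E[I_iZ_i]\le\frac{\lambda t+1}{q\sigma}=\frac{\eta t}{H^2}+\frac1{q\sigma}.\tag{5}$$

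Fix $R:S\times A\to[0,1]$ and let $\mu=\mathbb E_{\rho^\pi_H}[R]$. By Lemma 2, the conditional expectation of the sum of $R$ over rollout $i$ is at least $H\mu-H^2\,\mathbb E[Z_i\mid\text{past}]$. At most one rollout extends beyond step $t$, and $R$ is nonnegative on unpaid steps. Hence

$$t\,\mathbb E_{\rho^I_t}[R]\ \ge\ H\mu\sum_i\mathbb E[I_i]-H^2\sum_i\mathbb E[I_iZ_i]-H.$$

Only paid rollouts earn intrinsic reward, so $H\sum_i\mathbb E[I_i]\ge tV^I_t$. Together with equation 5, this gives

$$\mathbb E_{\rho^I_t}[R]\ \ge\ \mu V^I_t-\eta-\frac{t_0}t\ \ge\ \mu-(1-V^I_t)-\eta-\frac{t_0}t.$$

Since $R$ was arbitrary, equation 2 follows. ∎

### 4.5 Completing the Argument

*Proof of Proposition 1.* On the event of Lemma 1, Lemmas 5 and 6 give equations 1 and 2. Letting $t\to\infty$ in equation 1 shows that $V^*\ge1-(B+2)/H$. Equation 3 then follows from equation 2. The resource bounds come from Lemma 4 and the definition of $t_0$. The program of the machine uses only the circuits, the offsets and the numerical parameters, none of which depends on $T$. ∎

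To treat arbitrary learners, we use averages to build a model of the environment. The following lemma is proved in Appendix A.

**Lemma 7.** *For $\xi\in(0,1)$, there is an averaging learner of size ${\rm poly}(|S|,|A|,H,1/\xi)$, with records of $O(\log(2|S||A|H))$ bits, that has the following property. From any of its runs, one can compute in polynomial time a step-dependent kernel $\tilde T$. For every policy, the laws of a rollout under $T$ and $\tilde T$ are within $\xi$ in total variation.*

*Proof of Proposition 2.* Take the first $k$ circuits of Lemma 7 with $\xi=\delta/(4n)$. Draw a polynomially long random string $\omega$ and build it into a new final circuit. This circuit computes $\tilde T$, simulates the given learner in $\tilde T$, and evaluates the resulting controller. The simulation takes all its random choices from $\omega$, with enough bits to keep the total sampling error below $\delta/4$. We obtain an averaging learner of size ${\rm poly}(n)$.

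The given learner performs at most $n$ rollouts. Couple the simulated and real executions one rollout at a time. For every fixed run $y$, their outputs then differ with probability at most $n\xi+\delta/4=\delta/2$. The run defined in Section 4.1 depends on $T$ and the offsets, and is independent of $\omega$. Applying Proposition 1 with failure probability $\delta/2$ completes the proof. ∎

## 5 Related Work

**Imitation with One Reward** Wang et al. (2019) proposed rewarding the support of the expert. Ciosek (2022) showed that on the order of $|S|\tau^3/\eta^2$ demonstrated steps suffice for this reward when the expert is deterministic. We borrow the two-part plan of that proof: high intrinsic reward is attainable, and it certifies the behavior. Dadashi et al. (2021) use a fixed reward that tracks which demonstrated points have been matched, so its memory grows with the dataset.

**Iterative Reductions** Apprenticeship learning (Abbeel & Ng, 2004; Syed & Schapire, 2007) and adversarial IL (Ho & Ermon, 2016) optimize a sequence of rewards. Zahavy et al. (2021) place these methods in a common framework for convex objectives and prove that one Markov reward is insufficient. Our result needs no convexity, because it reproduces the output of the loop directly.

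**Expressivity and State Augmentation** Abel et al. (2021) exhibit tasks that no Markov reward expresses. Subramani et al. (2024) compare richer formalisms, including reward machines (Toro Icarte et al., 2022). Dohmen et al. (2022) study machines with random updates. Calvo-Fullana et al. (2021) overcome the limits of Markov rewards by adding one Lagrange multiplier per constraint to the state. We know of no earlier construction that replaces an arbitrary learner using memory logarithmic in its size.

**Interactive Proofs** The techniques for checking a circuit are not ours. The random descent in row A underlies the P-completeness of MDPs (Papadimitriou & Tsitsiklis, 1987) and space-bounded Arthur–Merlin games (Condon, 1989). Rows B and C use low-degree extensions and restrictions to lines (Lund et al., 1992; Fortnow & Lund, 1993; Goldwasser et al., 2008). Rewarding a prover appears in Azar & Micali (2012) and Irving et al. (2018).

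Goldwasser et al. (2021) and Mutreja & Shafer (2023) verify learning algorithms with a verifier that draws its own samples. Our verifier cannot act in the environment, hide its memory, or store the policies whose averages it needs. All of its evidence is generated by the agent.

**Other Tools** Rounding with random offsets is due to Saks & Zhou (1999), and Impagliazzo et al. (2022) applied it to statistical queries. The overwriting rule is reservoir sampling (Vitter, 1985). Lemma 7 follows the known-state argument of Kearns & Singh (2002). Combining rare checks with large penalties goes back to Becker (1968).

## 6 Lower Bounds

**Logarithmic Memory Is Necessary** The obstacle noted by Ciosek (2022) has a quantitative form. Take one state and an expert that is uniform on $A$. For any machine, a deterministic stationary optimal policy uses at most $|M|$ actions. Its distance from the expert is thus at least $1-|M|/|A|$. Any error below $1/2$ needs at least $\log_2|A|-1$ bits. For learners of size ${\rm poly}(|A|)$ on this problem, the memory in rows A and C is optimal up to a constant factor.

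**Random Updates Are Necessary** Reward machines are usually defined to be deterministic. Our results fail for such machines by an exponential margin.

**Proposition 4.** *For every $d$, there are $2^d$ deterministic episodic environments on the same $3d+1$ states and two actions, and one concave 1-Lipschitz goal, with the following property. Take any deterministic reward machine with memory set $M$, real rewards and finitely many messages. In all but a fraction $|M|^2e^{-d/8}$ of the environments, some optimal stationary policy of the product falls short of the best goal value by at least $1/24$.*

*Proof.* Index the environments by $z\in\{0,1\}^d$. Whatever the actions, an episode visits

$$s_\star,\ (1,z_1),\dots,(d,z_d),\ 1,\dots,d.$$

The actions are 0 and 1. The goal is the feature-matching objective

$$F(\rho)=-\frac12\sum_{i=1}^d\big|\rho(s=(i,1))-\rho(s=i,\,a=1)\big|.$$

It is concave, and it is 1-Lipschitz because the $2d$ events are disjoint. Let $u\in\{0,1\}^d$ denote the actions taken at states $1,\dots,d$ in an episode. Then $-F$ equals the long-run average Hamming distance between $u$ and $z$, divided by $2(2d+1)$. The best value is zero.

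A *passage* consists of the memory on entering state 1, together with the next $d$ actions and messages. It determines a total reward and the memory on returning to $s_\star$. Neither depends on $z$.

Perturb the rewards so that distinct passages have distinct totals. There are finitely many environments and deterministic stationary policies. We can therefore make the perturbation so small that any such policy that is optimal after the perturbation was also optimal before it. Each feasible pair of initial and final memories now has a unique best passage. Let $\mathcal U$ be the set of action strings of these passages. It has at most $|M|^2$ elements and does not depend on $z$.

Take a deterministic stationary policy that is optimal for the perturbed reward. Its trajectory is eventually periodic. Every passage in the period is the best one for its pair of memories, since otherwise replacing it would increase the average reward. So the policy eventually plays only strings in $\mathcal U$.

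By Hoeffding's inequality, at most a fraction $|M|^2e^{-d/8}$ of the strings $z$ lie within distance $d/4$ of $\mathcal U$. For all other $z$, we have $F\le-d/(8(2d+1))\le-1/24$. ∎

A deterministic machine therefore needs $\Omega(d)$ bits for this goal, even if it is drawn at random and only has to succeed with probability $1/2$ in each environment. By Proposition 3, a machine with random updates needs only $O(\log d)$ bits.

## 7 Conclusions

The result of any training loop can be specified in advance by one stationary binary reward with logarithmic memory. For Lipschitz goals on episodic MDPs, an efficient single-call reduction exists exactly when efficient planning is possible.

These results concern what a reward can express. They do not make training faster, since a solver may have to redo the work of the loop, and we have not run experiments. We also leave open whether logarithmic memory, logarithmic messages and a polynomial time scale can be achieved together.

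## A Additional Proofs

### Proof of Lemma 4 for rows B and C

In row A, the machine follows one of several claims at random. Here it combines them algebraically, so that a false claim is almost never lost. Set $\sigma=1/2$ and choose a polynomial $K$ satisfying equation 4.

**Pledges.** Let $\nu={\rm poly}(n)$ be at least $2$, at least $G$, and at least the bit length of $y$. Let $\mathbb F$ be a prime field of polynomial size with $|\mathbb F|\ge8G(kK+1)\nu$. In row B, take $\Lambda=\{0,1\}$ and $d=\lceil\log_2\nu\rceil$. In row C, take $\Lambda=\{0,\dots,\nu-1\}$ and $d=1$.

Identify the positions $1,\dots,\nu$ with distinct points of $\Lambda^d\subseteq\mathbb F^d$. Let $\chi_i$ be the Lagrange polynomial that equals one at position $i$ and zero on the rest of $\Lambda^d$. Its total degree is at most $r=d(|\Lambda|-1)\le\nu$. For a bit string $x$ of length at most $\nu$, put $\hat x=\sum_ix_i\chi_i$.

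A *pledge* on $x$ is a pair $(z,v)\in\mathbb F^d\times\mathbb F$. It is true if $\hat x(z)=v$. In particular, a pledge on the empty string is true exactly when $v=0$.

**Merging.** The machine merges a claim $x_i=e$ into a pledge $(z,v)$ as follows. The agent sends a univariate polynomial $f$ of degree at most $r$ in a single message. The machine rejects unless $f(0)=v$ and $f(1)=e$. It then draws $\alpha\in\mathbb F$ uniformly and keeps only the pledge

$$\big(z+\alpha(i-z),\ f(\alpha)\big).$$

The honest agent sends the polynomial $\alpha\mapsto\hat x(z+\alpha(i-z))$, which turns a true pledge and a true claim into a true pledge. If the old pledge or the claim is false, any $f$ that passes the test differs from this polynomial. The new pledge is then true with probability at most $r/|\mathbb F|$. In that event we call the merge *lucky*.

**Clearing a record.** Suppose the machine holds a record of level $j$ and a pledge on $y_{<j}$. Let $x$ list the correct values of the nodes of the checker on this record. Use a topological order in which the output $g_0$ comes last. The machine creates a second pledge $(g_0,1)$, on $x$. For $g=g_0,\dots,1$, it holds a pledge $(z,v)$ on $x_{\le g}$ and does the following.

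1. It obtains a bit $e$ for node $g$. If $g$ is a bit of the record, it reads $e$. If $g$ is a bit of $y_{<j}$, the agent announces $e$, and this claim is merged into the pledge on $y_{<j}$. If $g$ is a gate, the agent announces its two inputs and the machine computes $e$.
2. It replaces $v$ by $v-e\chi_g(z)$ and treats the result as a pledge on $x_{<g}$.
3. If $g$ is a gate, it merges the two announced inputs into this pledge.

At the end, it rejects unless $v=0$. Clearing uses at most $2G$ merges and has the following property.

$(\ast)$ *Suppose that there is no rejection, no merge is lucky, and the pledge on $y_{<j}$ is true at the end. Then that pledge was true at the start, and the record is true.*

Indeed, without luck a merge produces a true pledge only from a true pledge and a true claim. Hence the initial pledge on $y_{<j}$ and all announced bits of $y_{<j}$ are true.

The last pledge on $x$ concerns the empty prefix and is true because $v=0$. Suppose that the pledge on $x_{<g}$ is true after step 3. Then it was true after step 2, and any announced inputs of $g$ are true. In all three cases of step 1, this gives $e=x_g$. So the pledge on $x_{\le g}$ was true. Induction on $g$ yields $x_{g_0}=1$, which proves $(\ast)$.

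**The audit.** The agent announces any pledge on $y$, and the machine clears the audited record. It then runs the following stage for $j=k,\dots,1$.

1. The agent announces $y_j$. The machine subtracts the contribution of the announced bits from its pledge on $y_{\le j}$, which gives a pledge on $y_{<j}$.
2. The machine performs a measurement of level $j$. After each rollout, it clears the retained record.
3. It rejects unless the measurement returns the announced value.

After the last stage, it accepts exactly when its pledge has value zero.

Suppose that the audit accepts, with no lucky merge and no misleading measurement. The pledge at the end of stage 1 is true. Assume that the pledge at the end of stage $j$ is true, and apply $(\ast)$ to the clearings of that stage in reverse order. All $K$ records are then true, and so is the pledge obtained in step 1. Since the measurement is not misleading, the announced value equals $y_j$. Hence the pledge on $y_{\le j}$ was true at the start of the stage.

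By induction, the pledge on $y$ was true after the first clearing. By $(\ast)$, the audited record is true. A false record is therefore accepted with probability at most

$$\frac{2G(kK+1)\,r}{|\mathbb F|}+k\beta\le\frac14+\frac14.$$

The honest agent keeps all pledges true. It is rejected only after a misleading measurement, which has probability at most $k\beta\le\eta\sigma/H^2$. Its audit has expected length $O(kK(G+B+H))$.

The machine stores two records, two pledges and a constant number of counters, which takes $O(b+d\log n)$ bits. Messages have $O(b+r\log n)$ bits. These are the bounds in rows B and C. ∎

### Proof of Lemma 7

Let $p=\xi/(3|S|H)$ and $Q=\lceil|S|H/p^2\rceil$. For $h=1,\dots,H-1$, we construct a set $U_h\subseteq S$ and a kernel $\tilde T_h$ such that

$$\|\tilde T_h(\cdot|s,a)-T(\cdot|s,a)\|_{\rm TV}\le p/H\quad\text{for all }s\in U_h,\ a\in A.\tag{6}$$

Suppose this has been done for the steps before $h$. For each $s$, use dynamic programming to find a deterministic Markov policy $\pi_{h,s}$ that maximizes the probability, in the model, of the event

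$$E_{h,s}=\{s_1\in U_1,\dots,s_{h-1}\in U_{h-1},\ s_h=s\}.$$

Put $s$ in $U_h$ if this probability is at least $2p$. In that case, equation 6 for the earlier steps shows that $\pi_{h,s}$ reaches $s$ at step $h$ with some true probability $\kappa\ge p$.

For each $(s,a,s')$, query the controller that follows $\pi_{h,s}$, plays $a$ at step $h$, and has outcome one exactly when $(s_h,s_{h+1})=(s,s')$. A one-bit register suffices. For $s\in U_h$ and a fixed $a$, the answers form a nonnegative vector $x$ with

$$\|x-\kappa T(\cdot|s,a)\|_1\le|S|/Q\le p^2/H.$$

In particular $x\ne0$. Set $\tilde T_h(\cdot|s,a)=x/\|x\|_1$. Its $\ell_1$ distance from $T(\cdot|s,a)$ is at most $2p^2/(H\kappa)\le2p/H$, which proves equation 6. For $s\notin U_h$, use any fixed row. If some transitions are known to be impossible, we may first set their answers to zero, which only reduces the error.

Now take any policy and couple its rollouts under $T$ and $\tilde T$. They separate at a state in one of the sets $U_h$ with total probability at most $p$. The model rollout first leaves these sets through an event $E_{h,s}$ with $s\notin U_h$, and each such event has probability below $2p$. The coupling therefore fails with probability at most $p+2p|S|H\le\xi$.

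All computations take polynomial time on rational numbers of polynomial length, so they have circuits of polynomial size. ∎

### Proof of Corollary 1

Let $\gamma=\eta/8$. Let $d(t)$ be the largest total variation distance of the expert chain from stationarity after $t$ steps. It is non-increasing and satisfies $d(i\tau)\le2^{-i}$ (Levin & Peres, 2017, Section 4.5). Hence $\sum_{t\ge0}d(t)\le2\tau$.

Take the first demonstrated state as $s_\star$. With probability at least $1-\gamma$, its stationary mass is at least $\gamma/|S|$. Let $\ell=\tau\lceil\log_2(2|S|/\gamma)\rceil$. From any state, the expert is then at $s_\star$ after $\ell$ steps with probability at least $\gamma/(2|S|)$. So Assumption 1 holds with $B=2\ell|S|/\gamma$. Set $H=\lceil(B+2+2\tau)/\gamma\rceil$. The average state-action distribution in a rollout of the expert is within $2\tau/H\le\gamma$ of $\rho^E$.

Let $\hat\rho$ be the histogram of the observations. Our averaging learner builds the model of Lemma 7 with $\xi=\gamma$. By linear programming over occupancy measures, it finds a Markov policy that minimizes $\|\psi\rho^\pi_H-\hat\rho\|_{\rm TV}$ in that model. It rounds the action probabilities to $O(\log(H|A|/\gamma))$ bits, which changes the law of a rollout by at most $\gamma$. Comparing with the expert in the model, we find that the output satisfies

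$$\|\psi\rho^\pi_H-\hat\rho\|_{\rm TV}\le\|\psi\rho^E-\hat\rho\|_{\rm TV}+4\gamma.$$

Apply row A of Proposition 1 with accuracy and failure probability $\gamma$. With probability at least $1-2\gamma$ overall, every $\epsilon$-optimal policy satisfies

$$\|\psi\rho^I-\psi\rho^E\|_{\rm TV}\le2\|\psi\rho^E-\hat\rho\|_{\rm TV}+\epsilon+6\gamma.$$

It remains to bound the error of the histogram. Let an observation $o$ have stationary probability $\mu_o$. Its indicators at two times $t\ge1$ apart have covariance at most $\mu_o\,d(t-1)$. Thus

$${\rm Var}\,\hat\rho(o)\le\mu_o(1+4\tau)/N\le5\mu_o\tau/N.$$

The Cauchy–Schwarz inequality gives $2\,\mathbb E\|\psi\rho^E-\hat\rho\|_{\rm TV}\le\sqrt{5|\mathcal O|\tau/N}$. Adding $2\gamma$ for the failure event proves the claim. ∎

### Proof of Proposition 3

Assume statement 1. Let $\gamma=\eta/6$ and $B=L$. Let $H$ be the smallest multiple of $L$ with $(L+2)/H\le\gamma$. For every stationary policy, $\rho^\pi_H$ then equals its limiting state-action distribution.

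Apply Lemma 7 with $\xi=\gamma$ to the first $L$ steps of each rollout, allowing only transitions into the next layer. This yields an episodic model. The final circuit runs the planner on this model with accuracy $\gamma$ and failure probability $\delta/2$, using random bits drawn in advance. It then rounds the policy as in the previous proof.

The model is independent of the planner's random bits. With probability at least $1-\delta/2$, the output therefore has true value at least $F^*_\phi(T)-4\gamma$. The loss consists of two model errors, the planning error and the rounding error.

Now apply row A of Proposition 1 with accuracy $\gamma$ and failure probability $\delta/2$. Optimal policies of the product lose at most $2\gamma$ more. Records have logarithmic length, so the machine has polynomially many memory states and messages. Its transition probabilities are rationals of polynomial length, and its table can be written out in polynomial time. This proves statement 2.

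Conversely, assume statement 2. Given $T$, form the product and find an optimal stationary policy in polynomial time by linear programming (Puterman, 1994, Section 9.3). Compute $\rho^I$ by linear algebra. This distribution gives mass $1/L$ to each layer and satisfies the flow equations of $T$.

Define $\pi(a|s)\propto\rho^I(s,a)$, with arbitrary actions at states of mass zero. By induction over the layers, the limiting distribution of $\pi$ is $\rho^I$. This proves statement 1. ∎

**Remark.** If $|A|\ge2$, Corollary 1 and Proposition 3 also hold for machines without messages. In both proofs the register updates do not depend on $y$, so the machine can perform them itself. The remaining messages are pairs of bits sent outside rollouts, and the agent can spell them out with ordinary actions.
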